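\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SRo}{SR_{\mathrm{or}}}
\newcommand{\pl}{\underline p}

\begin{document}
\title{Learning the prior in continuous-time mean-variance portfolio optimization: the sharp Sharpe-ratio loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
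\maketitle

\begin{abstract}
Chen, Yu and Zhao showed that posterior-guided learning attains the oracle Sharpe ratio of the continuous-time mean--variance problem up to $O_p(\log\log n/n)$ after $n$ episodes. Their market has one asset, whose unknown drift is the same in every episode. We allow $d$ assets whose drift is redrawn in each episode, unobserved, from an arbitrary unknown law of bounded support. We give an algorithm whose expected Sharpe-ratio loss is bounded by an explicit functional of that law, and we prove a matching local minimax lower bound for all learning rules. If zero is interior to the convex hull of the possible risk premia, the optimal loss is asymptotic to an explicit constant times $n^{-1}(\log n/\log\log n)^{d/2}$. If the hull, in standardized units, is at distance $a$ from zero, the optimal loss is $n^{-1}\exp\{(4a+o(1))\sqrt{\log n/\log\log n}\}$. For a constant drift, the same algorithm loses $O(1/n)$ in expectation and $O(\log\log n/n)$ almost surely.
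\end{abstract}

\section{Introduction}
The mean--variance criterion of \citet{markowitz} has an explicit solution in continuous time when the market coefficients are known \citep{zhouli}. This solution depends on the drift, which price data reveal only slowly \citep{merton}. It is therefore natural to ask how much Sharpe ratio an investor must give up after observing $n$ investment periods, or episodes.

The reinforcement learning approach of \citet{wangzhou} has led to quantitative answers. \citet{hjz} prove a sublinear Sharpe-ratio regret bound in the multi-asset Black--Scholes market. \citet{ccw} obtain local error bounds under latent volatility, assuming a correctly specified parametric family. The work closest to ours is \citet{cyz}, where a Gaussian filter guides an actor--critic scheme. For one asset with constant Sharpe ratio $\rho^*\ne0$, their Theorem~7 gives, under its best tuning,
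\begin{equation}\label{eq:source}
|SR_n-\SRo|=O_p(\log\log n/n).
\end{equation}

The guarantee \eqref{eq:source} requires a drift that never changes. The filtering variance is annealed to zero, and the policy becomes a constant feedback. If the drift varies randomly between episodes, every constant feedback is strictly suboptimal (Remark~\ref{rem:constant}). The investor should then keep filtering within each episode. Bayesian portfolio theory explains how to do so for a given prior \citep{lakner,defranco,bauerle}. When the prior is unknown, it has to be learned from past returns, which is an empirical Bayes problem in the sense of \citet{robbins}.

Nearly parametric rates are familiar in such problems. \citet{kim} finds the rate $\sqrt{\log n}/n$ for Gaussian mixture densities in integrated squared error. For bounded priors, \citet{pw} prove a lower bound of order $n^{-1}(\log n/\log\log n)^2$ on the regret of estimating a normal mean. These results do not determine the Sharpe-ratio loss. The efficient payoff involves the \emph{reciprocal} of the mixture likelihood ratio, so errors are magnified wherever that ratio is small.

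This paper makes three contributions.
\begin{itemize}
\item First, we extend \eqref{eq:source} from a point mass to every drift law $G$ of bounded support, for any fixed number of assets. Write $\ell_n=\log n/\log\log n$ and let $p_G$ be the likelihood ratio of one episode. Our algorithm has expected loss at most
\begin{equation}\label{eq:intro}
\frac{\kappa_d}{2n\,\SRo}\int_{\R^d}\Big((1+o(1))\ell_n-\frac{|x|^2}{4}\Big)_+^{d/2}\frac{dx}{p_G(x)^2},
\qquad \kappa_d:=\frac{(4\pi)^{-d/2}}{\Gamma(1+d/2)}.
\end{equation}
In the market of \citet{cyz} it loses only $O(1/n)$ in expectation, and the rate \eqref{eq:source} holds almost surely.
\item Second, we prove that \eqref{eq:intro}, with the same constants, is a local minimax lower bound around every $G\neq\delta_0$. The bound covers all learning rules, including randomized and path-dependent ones.
\item Third, we evaluate \eqref{eq:intro}. The cost of learning depends on whether zero lies inside, on the boundary of, or outside the convex hull of the support of $G$. In particular, no rule achieves a loss $(\log n)^{O(1)}/n$ uniformly over small contaminations of a Black--Scholes market with nonzero risk premium.
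\end{itemize}

Several tools are borrowed. The geometry of the Sharpe ratio is that of \citet{hj}. Hermite polynomials are standard estimators of the moments of a mixing law \citep{wuyang}, and smooth cutoffs are known to localize Hermite kernels \citep{px}. Perturbing a prior along polynomial directions is common in lower bounds for mixtures \citep{kim,pw}, and we combine it with the van Trees argument \citep{gill}. Our main technical step is an exponentially weighted kernel estimate with the exact leading term, which yields both bounds.

Section~2 describes the market. Section~3 expresses the Sharpe-ratio loss as a regression error and constructs the policies. Section~4 gives the algorithm and the main results, and Section~5 concludes. Proofs are in the Appendix.

\section{Empirical Bayes Formulation}
\subsection{Classical Benchmark}
Consider $d$ risky assets on $[0,T]$ with drift $\mu$, invertible volatility matrix $\sigma$ and interest rate $r$. Continuous observation identifies $\sigma\sigma^\top$, so we treat $\sigma$ as known. Put $\rho=\sigma^{-1}(\mu-r\mathbf 1)$. The standardized excess return and the discounted wealth under a portfolio $u$ satisfy
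\[
\widetilde S_t=\rho t+W_t,\qquad dX_t=u_t^\top\sigma\,d\widetilde S_t,\qquad X_0=x_0,
\]
where $W$ is a standard Brownian motion. The investor minimizes $\Var X_T$ subject to $\E X_T=z>x_0$. For known $\rho\ne0$ the solution is the constant feedback $\sigma^\top u_t=-\rho(X_t-w)$, where $w>x_0$ is a Lagrange multiplier. Its Sharpe ratio is $(e^{|\rho|^2T}-1)^{1/2}$.

\subsection{Latent Drift and Learning Rules}
Let $\rho_i$ be the value of $\rho$ in episode $i$. Fix $b>0$ and let $\cP$ be the set of all probability measures on $\{\theta\in\R^d:|\theta|\le b\}$.

\begin{assumption}\label{ass}
The variables $\theta_i=\sqrt T\rho_i$ are independent and have a common law $G\in\cP$. The Brownian motions of the episodes are independent of each other and of the $\theta_i$. The investor knows $b$ and observes returns, but knows neither $G$ nor any $\theta_i$.
\end{assumption}

The market of \citet{cyz} is the case $d=1$, $G=\delta_{\sqrt T\rho^*}$. Their analysis also uses a known bound on $|\rho^*|$.

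An episode consists of the path $\widetilde S$ and any private randomness of the investor. Let $\mathbb P_G$ be its law, and put $\Q=\mathbb P_{\delta_0}$ and $\xi=\widetilde S_T/\sqrt T$. By Girsanov's theorem,
\begin{equation}\label{eq:p}
\frac{d\mathbb P_G}{d\Q}=p_G(\xi),\qquad p_G(x):=\int e^{\theta\cdot x-|\theta|^2/2}\,G(d\theta).
\end{equation}
Thus $\xi$ has law $p_G\,d\gamma$, where $\gamma(dx)=\varphi(x)dx$ is the standard Gaussian measure. For every $G\in\cP$,
\begin{equation}\label{eq:pb}
\pl(x):=e^{-b|x|-b^2/2}\le p_G(x)\le e^{b|x|},\qquad p_G(y)\le e^{b|x-y|}p_G(x).
\end{equation}

\begin{definition}
A \emph{gain} is a $\Q$-integrable random variable $\Psi$ with $\E^{\Q}\Psi=0$. Its Sharpe ratio is $SR_G(\Psi)=\E_G\Psi/\sqrt{\Var_G\Psi}$, taken to be zero if $\Psi$ is constant or not in $L^2(\mathbb P_G)$. A \emph{learning rule} chooses a gain $\Psi_n$ for episode $n+1$, jointly measurable in that episode and the history $\F_n$ of the first $n$ episodes. We write $SR_n=SR_G(\Psi_n)$, computed with the history held fixed.
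\end{definition}

Since $d\Q/d\mathbb P_G$ has all moments, $X_T-x_0$ is a gain for every square-integrable self-financing portfolio. This remains true when exploration adds an independent Brownian noise to wealth. The quantity $SR_n$ is the one that appears in \eqref{eq:source}.

\section{Sharpe-Ratio Learning Objective}
\subsection{The Oracle and the Loss}
The oracle knows $G$ and sees the same returns as the investor. Define
\[
q_G=\frac1{p_G},\qquad H_G=\int q_G\,d\gamma,\qquad \SRo(G)=\sqrt{H_G-1}.
\]
This number is positive unless $G=\delta_0$. For a point mass it equals the classical benchmark.

\begin{lemma}\label{lem:hj}
Let $G\ne\delta_0$ and $S=\SRo(G)$. The largest Sharpe ratio of a gain is $S$, and every gain satisfies
\begin{equation}\label{eq:hjlow}
S-SR_G(\Psi)\ge\frac1{2S}\inf_{\beta_0,\beta_1\in\R}\E_G\big(q_G(\xi)-\beta_0-\beta_1\Psi\big)^2 .
\end{equation}
If $\cE:=\int(\widehat q-q_G)^2p_G\,d\gamma<\infty$ and $\Psi$ is a positive multiple of $\int\widehat q\,d\gamma-\widehat q(\xi)$, then
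\begin{equation}\label{eq:hjup}
S-SR_G(\Psi)\le\min\Big\{\frac{2\cE}{S},\ \frac{\cE}{2S}+\frac{2\cE^2}{S^3}\Big\}.
\end{equation}
\end{lemma}

Both inequalities have the leading factor $1/(2S)$, so sharp results on estimating $q_G$ carry over to the Sharpe ratio. The coefficients in \eqref{eq:hjlow} may depend on the unknown $G$, and the lower bound will have to allow for this.

\subsection{Closed-Form Policy}
Let $\widehat q$ be continuous with $0<\widehat q\le1/\pl$, and let $w>x_0$. Define
\begin{equation}\label{eq:policy}
v(t,y)=\int\widehat q\Big(\frac{y+\sqrt{T-t}\,x}{\sqrt T}\Big)\gamma(dx),\qquad
\sigma^\top u_t=(X_t-w)\,\nabla_y\log v(t,\widetilde S_t).
\end{equation}
The function $v$ solves the backward heat equation, so It\^o's formula gives $X_t-w=(x_0-w)v(t,\widetilde S_t)/v(0,0)$. This is a $\Q$-martingale with all moments. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, $u$ is square integrable under every $\mathbb P_G$. With $\widehat H=\int\widehat q\,d\gamma$, the gain is
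\begin{equation}\label{eq:gain}
X_T-x_0=\frac{w-x_0}{\widehat H}\big(\widehat H-\widehat q(\xi)\big).
\end{equation}
The choice $\widehat q=q_G$ and $w=w^*:=x_0+(z-x_0)H_G/(H_G-1)$ gives the Bayesian Markowitz portfolio with mean $z$.

\begin{remark}\label{rem:constant}
The gain of a constant feedback $\sigma^\top u=-M(X-w)$, $M\ne0$, is affine in $e^{-\sqrt TM\cdot\xi}$. If it is optimal, \eqref{eq:hjlow} gives $p_G(x)(\beta_0+\beta_1e^{-\sqrt TM\cdot x})=1$ on $\R^d$, and hence on $\mathbb C^d$. The second factor has complex zeros unless $\beta_0\beta_1=0$. Therefore $p_G$ is a single exponential, and $G$ is a point mass.
\end{remark}

\section{Learning Algorithm and Convergence Analysis}
\subsection{Hermite Moment Algorithm}
Let $h_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials in $L^2(\gamma)$. The Hermite coefficients of $p_G$ are the means $\E_Gh_\alpha(\xi)$, which can be estimated by averaging. An abruptly truncated expansion would let distant observations contribute heavily to the variance at points where $p_G$ is small. We therefore taper it.

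For an integer $m\ge1$, put $m_*=m+m^{9/10}$ and $\overline m=\lceil m+2m^{9/10}\rceil$. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{eq:kernel}
K_m(x,y)=\sum_\alpha\chi_{|\alpha|}h_\alpha(x)h_\alpha(y),\qquad
\chi_j=\begin{cases}1,&j\le m,\\ \Phi\big((m_*-j)/m^{3/5}\big),&m<j\le\overline m,\\ 0,&j>\overline m.\end{cases}
\end{equation}
For $n\ge16$ set
\[
\ell_n=\frac{\log n}{\log\log n},\qquad
m_n=\Big\lceil\Big(1+\frac1{\sqrt{\log\log n}}\Big)\ell_n\Big\rceil,\qquad
\tau_n=\frac{\log n}{\sqrt n}.
\]

\begin{algorithm}[h]
\caption{Policy for episode $n+1$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs}: the standardized terminal returns $\xi_1,\dots,\xi_n$, and $b,x_0,z$.
\STATE Compute $\overline\xi=n^{-1}\sum_i\xi_i$ and $\widehat{\mathsf v}=n^{-1}\sum_i|\xi_i-\overline\xi|^2-d$.
\IF{$\widehat{\mathsf v}\le\tau_n$}
\STATE Project $\overline\xi$ onto the ball of radius $b$ to get $\widehat\theta$, and set $\widehat p_n=p_{\delta_{\widehat\theta}}$.
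\ELSE
\STATE Set $\widetilde p_n=n^{-1}\sum_iK_{m_n}(\cdot,\xi_i)$ and $\widehat p_n=\max\{\widetilde p_n,\pl\}$.
\ENDIF
\STATE Set $\widehat q_n=1/\widehat p_n$, $\widehat H_n=\int\widehat q_n\,d\gamma$ and $w_n=x_0+(z-x_0)\widehat H_n/\max\{\widehat H_n-1,1/n\}$.
\STATE Trade according to \eqref{eq:policy} with $(\widehat q,w)=(\widehat q_n,w_n)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses a constant feedback as long as the returns show no excess dispersion. It does not randomize, because a small investor's trades do not affect what is observed.

\subsection{Convergence Analysis and Sharpe Ratio}
We proceed from the kernel to the estimation error, the multiplier, and finally the Sharpe ratio. For real $m\ge1$ define
\begin{equation}\label{eq:T}
\omega_m(x)=\kappa_d\Big(m-\frac{|x|^2}4\Big)_+^{d/2},\qquad
\cT_G(m)=\int_{\R^d}\frac{\omega_m(x)}{p_G(x)^2}\,dx,
\end{equation}
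with $\kappa_d$ as in \eqref{eq:intro}. For one asset, $\kappa_1=1/\pi$ and $\omega_m$ is a semicircle density of total mass $m$.

\begin{lemma}\label{lem:kernel}
Let $V_m(x)=\varphi(x)\int K_m(x,y)^2e^{b|x-y|}\gamma(dy)$.
\begin{enumerate}
\item[(a)] As $m\to\infty$, uniformly in $|x|\le3\sqrt m$,
\[
\varphi(x)K_m(x,x)=\omega_m(x)+o(m^{d/2}),\qquad V_m(x)\le\omega_m(x)+o(m^{d/2}).
\]
\item[(b)] For each $\epsilon>0$ there is $c>0$ such that, for large $m$,
\[
V_m(x)\le e^{-cm^{3/5}}\quad\text{whenever}\quad 2\sqrt{(1+\epsilon)m}\le|x|\le m^{11/20}.
\]
\end{enumerate}
\end{lemma}

The weight $e^{b|x-y|}$ thus has no effect to first order. By \eqref{eq:pb} it dominates both $p_G(y)/p_G(x)$ and the reciprocal ratio. The first fact controls the variance of the estimator. The second controls the Fisher information in the lower bound.

For $s_0>0$ let $\cP(s_0)=\{G\in\cP:\SRo(G)\ge s_0\}$. This is a uniform version of the condition $\rho^*\ne0$. Write $\cE_n=\int(\widehat q_n-q_G)^2p_G\,d\gamma$.

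\begin{proposition}\label{prop:est}
Fix $s_0>0$ and $\epsilon\in(0,1)$. For all sufficiently large $n$ and all $G\in\cP(s_0)$,
\[
\E_G\cE_n\le n^{-1}\cT_G\big((1+\epsilon)\ell_n\big),\qquad \E_G\cE_n^2\le n^{-3/2}.
\]
\end{proposition}

The same error controls the terminal mean constraint.

\begin{theorem}\label{thm:w}
If $G\ne\delta_0$, then almost surely $\cE_n\to0$ and
\[
|w_n-w^*|+\big|\E_G[X_T^{(n+1)}\mid\F_n]-z\big|=O(\cE_n^{1/2}).
\]
\end{theorem}

We turn to the Sharpe ratio, beginning with the setting of \eqref{eq:source}.

\begin{theorem}\label{thm:bs}
Let $G=\delta_\theta$ with $0<|\theta|\le b$. There is $C=C(b,d)$ such that Algorithm~\ref{alg} satisfies
\[
\E_G|SR_n-\SRo|\le\frac{C}{n\,\SRo}\quad(n\ge16),\qquad
|SR_n-\SRo|=O\Big(\frac{\log\log n}n\Big)\quad\text{a.s.}
\]
\end{theorem}

Theorem~\ref{thm:bs} is the elementary case. It shows that the algorithm improves on the rate \eqref{eq:source} without being told that the drift is constant. Our main result treats every drift law. Its lower bound uses the shrinking neighborhoods
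\[
\mathcal N_n(G)=\{G'\in\cP:\ G'\ge(1-e^{-\ell_n})G\},
\]
in which at most a fraction $e^{-\ell_n}$ of the mass of $G$ is moved.

\begin{theorem}\label{thm:main}
Fix $s_0>0$ and $\epsilon\in(0,1)$. There is $n_0=n_0(b,d,s_0,\epsilon)$ such that the following hold for all $n\ge n_0$ and all $G\in\cP(s_0)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} satisfies
\[
\E_G|SR_n-\SRo(G)|\le\frac{\cT_G\big((1+\epsilon)\ell_n\big)}{2n\,\SRo(G)}.
\]
\item[(b)] Every learning rule, even one designed with knowledge of $G$, satisfies
\[
\sup_{G'\in\mathcal N_n(G)}\E_{G'}|SR_n-\SRo(G')|\ge\frac{\cT_G\big((1-\epsilon)\ell_n\big)}{2n\,\SRo(G)}.
\]
\end{enumerate}
\end{theorem}

The two bounds differ only in the factor $1\pm\epsilon$ inside $\cT_G$. To make them explicit, let $\mathcal R_n(G)$ be the infimum over learning rules of the supremum in (b). Let $\mathcal C_G$ be the convex hull of the support of $G$.

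\begin{corollary}\label{cor}
Let $G\in\cP\setminus\{\delta_0\}$. The following hold as $n\to\infty$, and Algorithm~\ref{alg} attains each of them.
\begin{enumerate}
\item[(i)] If $0$ is an interior point of $\mathcal C_G$, then
\[
\mathcal R_n(G)\sim\frac{\kappa_d}{2\SRo(G)}\int_{\R^d}\frac{dx}{p_G(x)^2}\cdot\frac{\ell_n^{d/2}}{n}.
\]
\item[(ii)] Let $d=1$, let $G$ be supported in $[0,b]$, and suppose $G([0,t])\sim At^{\beta}$ as $t\downarrow0$, with $A>0$ and $\beta\ge0$. With $\mathrm B$ the beta function,
\[
\mathcal R_n(G)\sim\frac{4^\beta\,\mathrm B(\beta+\frac12,\frac32)}{2\pi A^2\,\Gamma(\beta+1)^2\,\SRo(G)}\cdot\frac{\ell_n^{\beta+1}}{n}.
\]
\item[(iii)] In all cases, with $a=\operatorname{dist}(0,\mathcal C_G)$,
\[
\mathcal R_n(G)=n^{-1}\exp\big\{(4a+o(1))\sqrt{\ell_n}\big\}.
\]
\item[(iv)] If $0<s_0<(e^{b^2}-1)^{1/2}$, the minimax expected loss over all of $\cP(s_0)$ is
\[
n^{-1}\exp\big\{(4b+o(1))\sqrt{\ell_n}\big\}.
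\]
\end{enumerate}
\end{corollary}

For one asset, learning is therefore asymptotically easier when the risk premium takes both signs. In that case $q_G$ decays in both tails, and the efficient payoff hardly depends on how extreme a rare return is. If the premium is bounded below by a positive number, $q_G$ grows exponentially in the left tail, where data are scarce. Applied to a point mass, (iii) shows that neither \eqref{eq:source} nor Theorem~\ref{thm:bs} extends to a bound on the expected loss that is uniform over $\mathcal N_n(\delta_\theta)$.

\section{Conclusions}
A Sharpe-ratio loss of order $n^{-1+o(1)}$ does not require a constant drift. It is attainable for every bounded law of a latent episode drift, and the functional \eqref{eq:T} describes the optimal loss around each such law.

The results have limits. They concern Algorithm~\ref{alg}, which differs from the actor--critic recursion of \citet{cyz}. When $0\notin\mathcal C_G$ they identify the constant in the exponent, but not the prefactor. Since $\ell_n$ grows slowly, the asymptotic constants need not be accurate at practical sample sizes, and we report no numerical experiments. Unbounded drift laws, serially dependent drifts and growing $d$ are not treated.

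\appendix
\section{Verification Proof}
\subsection*{Proof of Lemma~\ref{lem:hj}}
\begin{proof}
Under $\mathbb P_G$, the variable $q=q_G(\xi)$ has mean $1$ and standard deviation $S$. For a nonconstant gain $\Psi\in L^2(\mathbb P_G)$ we have $\E_G[q\Psi]=\E^\Q\Psi=0$. Hence $\operatorname{Cov}_G(q,\Psi)=-\E_G\Psi$ and
\[
SR_G(\Psi)=S\operatorname{Corr}_G(q,-\Psi).
\]
It follows that $|SR_G(\Psi)|\le S$, and $\Psi=H_G-q$ attains $S$. The infimum in \eqref{eq:hjlow} is the residual variance $S^2-SR_G(\Psi)^2$. This also holds if $\Psi$ is constant or not square integrable, since $\beta_1=0$ is then optimal. Now \eqref{eq:hjlow} follows from $S+SR_G(\Psi)\le2S$.

For \eqref{eq:hjup}, put $t=\cE/S^2$. If $t\ge1$, the loss is at most $2S\le2St\le2St^2$. If $t<1$, the centered versions of $\widehat q(\xi)$ and $q$ are within distance $S\sqrt t$ in $L^2(\mathbb P_G)$, and the latter has norm $S$. Their correlation is therefore at least $\sqrt{1-t}\ge1-t/2-t^2/2$. Both bounds follow.
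\end{proof}

\section{Convergence Proofs and Auxiliary Estimates}
\subsection*{Basic Facts on Hermite Expansions}
Constants $c,C>0$ and all $o(\cdot)$ terms depend only on $b,d,s_0,\epsilon$ and on the exponents of the norms used. The exceptions are the almost sure statements and the proof of Corollary~\ref{cor}, where $G$ is fixed. We write $\|\cdot\|_r$ for the norm of $L^r(\gamma)$. By \eqref{eq:pb}, every fixed positive or negative power of $p_G$ is bounded in each $L^r(\gamma)$, $r<\infty$, uniformly over $\cP$.

We use three classical facts \citep{janson,thangavelu}.
\begin{enumerate}
\item[(H1)] Generating function: $e^{\theta\cdot x-|\theta|^2/2}=\sum_\alpha\theta^\alpha h_\alpha(x)/\sqrt{\alpha!}$. The terms with $|\alpha|=j$ together have $L^2(\gamma)$ norm $|\theta|^j/\sqrt{j!}$.
\item[(H2)] Hypercontractivity: if $P$ is a polynomial of degree at most $k$, in any number of variables, then $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$.
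\item[(H3)] Mehler's formula: for $\operatorname{Re}\zeta>0$,
\[
\sqrt{\varphi(x)\varphi(y)}\sum_\alpha e^{-\zeta|\alpha|}h_\alpha(x)h_\alpha(y)
=\frac{\exp\{-\frac18\coth(\frac\zeta2)|x-y|^2-\frac18\tanh(\frac\zeta2)|x+y|^2\}}{(2\pi(1-e^{-2\zeta}))^{d/2}}.
\]
\end{enumerate}
For a signed measure $\nu$ on the ball with total variation $|\nu|$, define $p_\nu$ as in \eqref{eq:p}. Let $p_\nu^{[j]}$ be its Hermite component of degree $j$. By (H1), (H2) and $(k+i)!\ge k!\,i!$,
\begin{equation}\label{eq:tail}
\sum_{j>k}\|p_\nu^{[j]}\|_r\le|\nu|\,C^k/\sqrt{k!},\qquad k\ge1.
\end{equation}
If $k\sim t\ell_n$ with $t>0$ fixed, Stirling's formula gives $k!=n^{t+o(1)}$, while $C^k=n^{o(1)}$.

Finally, for $m,\lambda\ge1$,
\begin{equation}\label{eq:growth}
\cT_G(\lambda m)\ge\lambda^{d/2}\cT_G(m),\qquad \cT_G(m)\ge cm^{d/2},\qquad
\cT_G(m)\ge c\sup_{|x|\le2\sqrt m-2}p_G(x)^{-2}.
\end{equation}
The first inequality holds for the integrands. The others follow by integrating over a unit ball and using \eqref{eq:pb}. By the first two, a factor $1+o(1)$ and an additive constant can be absorbed by slightly increasing $\epsilon$ in $\cT_G((1+\epsilon)\ell_n)$.

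\subsection*{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
\emph{Step 1: the diagonal.} Put $D_k(x)=\varphi(x)\sum_{|\alpha|\le k}h_\alpha(x)^2$. For real $\zeta>0$, (H3) gives
\[
D_k(x)\le\big(2\pi(1-e^{-2\zeta})\big)^{-d/2}\exp\big\{\zeta k-\tfrac12\tanh(\zeta/2)|x|^2\big\}.
\]
Take $\zeta=1/(k+1)$, and then a small fixed $\zeta$ depending on $\epsilon$. This yields
\begin{equation}\label{eq:D}
D_k(x)\le C(k+1)^{d/2}\ \text{ for all }x,\qquad D_k(x)\le Ce^{-c|x|^2}\ \text{ if }|x|^2\ge4(1+\epsilon/2)k.
\end{equation}

Now let $x_m$ be a sequence with $|x_m|^2/(4m)\to t_0<\infty$. By (H3), the measures
\[
m^{-d/2}\varphi(x_m)\sum_\alpha h_\alpha(x_m)^2\,\delta_{|\alpha|/m}
\]
have Laplace transforms converging to $(4\pi s)^{-d/2}e^{-st_0}$ for every $s>0$. The limit is the transform of the measure with continuous distribution function $\kappa_d(t-t_0)_+^{d/2}$. By the continuity theorem for Laplace transforms \citep[Section XIII.1]{feller}, the distribution functions converge, and by monotonicity they do so locally uniformly. Since $\overline m/m\to1$, a subsequence argument gives
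\begin{equation}\label{eq:semi}
D_m(x)=\omega_m(x)+o(m^{d/2}),\qquad D_{\overline m}(x)=\omega_m(x)+o(m^{d/2}),
\end{equation}
uniformly in $|x|\le3\sqrt m$. The first claim of (a) follows from $D_m(x)\le\varphi(x)K_m(x,x)\le D_{\overline m}(x)$.

\emph{Step 2: decay for an analytic cutoff.} Let $\varsigma=m^{3/5}$. Define $K^\circ$ as in \eqref{eq:kernel}, with $\chi_j^\circ=\Phi((m_*-j)/\varsigma)$ for all $j\ge0$. Laplace inversion gives
\[
\chi_j^\circ=\frac1{2\pi}\int_\R e^{\zeta(m_*-j)+\varsigma^2\zeta^2/2}\,\frac{dt}{\zeta},\qquad \zeta=\frac1m+it.
\]
We insert this into $K^\circ$ and apply (H3). The interchange of sum and integral is justified by \eqref{eq:D}. On the line of integration,
\[
|e^{\zeta m_*+\varsigma^2\zeta^2/2}|\le Ce^{-\varsigma^2|\zeta|^2/2},\qquad |1-e^{-2\zeta}|\ge c/m,\qquad \operatorname{Re}\tanh(\zeta/2)>0,
\]
and
\[
\operatorname{Re}\coth(\zeta/2)=\frac{\sinh(1/m)}{\cosh(1/m)-\cos t}\ge\frac1{m|\zeta|^2}.
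\]
The arithmetic--geometric mean inequality gives
\[
\frac{\varsigma^2|\zeta|^2}4+\frac{|x-y|^2}{8m|\zeta|^2}\ge\frac{m^{1/10}|x-y|}{3}.
\]
The remaining factor $|\zeta|^{-1}e^{-\varsigma^2|\zeta|^2/4}$ has integral at most $Cm$. Hence
\begin{equation}\label{eq:off}
\sqrt{\varphi(x)\varphi(y)}\,|K^\circ(x,y)|\le Cm^{d/2+1}e^{-m^{1/10}|x-y|/3}.
\end{equation}

\emph{Step 3: comparison of the cutoffs.} The difference $\chi_j-\chi_j^\circ$ vanishes unless $|j-m_*|\ge m^{9/10}$. In that range its absolute value is at most $e^{-(j-m_*)^2/(2\varsigma^2)}$. By \eqref{eq:D}, for $|\alpha|=j$ both $\varphi(x)h_\alpha(x)^2$ and $\int h_\alpha(y)^2e^{b|y|}\gamma(dy)$ are at most $Ce^{C\sqrt j}$. The same bound holds for the number of such $\alpha$. Minkowski's inequality gives
\[
\Big(\varphi(x)\int(K_m-K^\circ)^2(x,y)\,e^{b|x-y|}\gamma(dy)\Big)^{1/2}
\le Ce^{b|x|/2}\sum_{|j-m_*|\ge m^{9/10}}e^{C\sqrt j-(j-m_*)^2/(2\varsigma^2)}.
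\]
In this sum $(j-m_*)^2/\varsigma^2\ge m^{3/5}$, and $\sqrt j$ is uniformly of smaller order than $(j-m_*)^2/\varsigma^2$. The right side is therefore at most $e^{-cm^{3/5}}$ for $|x|\le m^{11/20}$ and large $m$.

\emph{Step 4: conclusion.} Split the integral defining $V_m(x)$ at $|x-y|=u$, where $0<u\le\sqrt m$. Use Parseval's identity on the inner part, and \eqref{eq:off} with Step~3 on the outer part. For $|x|\le m^{11/20}$ and large $m$ this gives
\[
V_m(x)\le e^{bu}D_{\overline m}(x)+Cm^{d+2}e^{-cm^{1/10}u}.
\]
The choice $u=m^{-1/20}$ and \eqref{eq:semi} complete (a). The choice $u=\sqrt m$ and \eqref{eq:D} give (b).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:est}}
\begin{proof}
Write $p=p_G$ and $m=m_n$. Let $\cE'$ and $\cE''$ be the errors of the Hermite estimator and the point-mass estimator, each defined whichever branch is selected. Then $\cE_n\le\cE'+\cE''\mathbf 1\{\widehat{\mathsf v}\le\tau_n\}$.

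\emph{Step 1: bias and higher moments.} Put $e=\widetilde p_n-p$, $e_0=\E_Ge$ and $e_1=e-e_0$. Then $e_0=\sum_{j>m}(\chi_j-1)p^{[j]}$. For any fixed $C$, the choice of $m_n$ gives, for large $n$,
\[
\log\frac{m!}{C^{2m}}\ge\Big(1+\frac1{\sqrt{\log\log n}}\Big)\Big(1-O\Big(\frac{\log\log\log n}{\log\log n}\Big)\Big)\log n\ge\log n.
\]
By \eqref{eq:tail}, $\|e_0\|_8\le n^{-1/2}$. The Marcinkiewicz--Zygmund inequality, Cauchy--Schwarz, and (H2) in $2d$ variables give
\[
\E_G\|e_1\|_8^8\le Cn^{-4}\iint|K_m(x,y)|^8p(y)\,\gamma(dx)\gamma(dy)\le C^mn^{-4}.
\]
Hence $\E_G\|e\|_8^8\le n^{-4+o(1)}$.

\emph{Step 2: linearization.} The function $\widehat p=\max\{\widetilde p_n,\pl\}$ satisfies $|\widehat p-p|\le|e|$, because $p\ge\pl$. Therefore
\[
\Big|\frac1{\widehat p}-\frac1p\Big|\le\min\Big\{\frac{|e|}{\pl^2},\ \frac{|e|}{p^2}+\frac{e^2}{\pl^3}\Big\}.
\]
The first bound gives $\E_G(\cE')^2\le C\E_G\|e\|_4^4\le n^{-2+o(1)}$. For the second, note that
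\[
\E_G\int e^4\pl^{-6}p\,d\gamma\le n^{-2+o(1)},\qquad \int e_0^2p^{-3}d\gamma\le C/n.
\]
Using $(s+t)^2\le(1+1/\log n)s^2+(1+\log n)t^2$, we obtain
\begin{equation}\label{eq:lin}
n\E_G\cE'\le(1+o(1))\,n\int\E_G[e_1^2]\,p^{-3}d\gamma+C.
\end{equation}

\emph{Step 3: the variance.} By \eqref{eq:pb},
\[
n\varphi(x)\E_Ge_1(x)^2\le\varphi(x)\int K_m(x,y)^2p(y)\gamma(dy)\le p(x)V_m(x).
\]
We split $n\int\E_G[e_1^2]p^{-3}d\gamma$ into three regions.
\begin{itemize}
\item On $|x|^2\le4(1+\epsilon/4)m$, Lemma~\ref{lem:kernel}(a) and $m\sim\ell_n$ give $V_m\le\omega_{(1+\epsilon/2)\ell_n}$ for large $n$. The contribution is at most $\cT_G((1+\epsilon/2)\ell_n)$.
\item Between this region and $|x|=m^{11/20}$, Lemma~\ref{lem:kernel}(b) bounds the contribution by $\exp\{Cm^{11/20}-cm^{3/5}\}=o(1)$.
\item On $|x|>m^{11/20}$, Cauchy--Schwarz and Step~1 bound it by $n^{o(1)}e^{-cm^{11/10}}=o(1)$.
\end{itemize}
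Thus $n\E_G\cE'\le(1+o(1))\cT_G((1+\epsilon/2)\ell_n)+C$.

\emph{Step 4: the point-mass branch.} Let $\overline\theta$ be the mean of $G$, and put $\mathsf v=\int|\theta-\overline\theta|^2dG$. We have
\[
\widehat{\mathsf v}=n^{-1}\sum_i|\xi_i-\overline\theta|^2-d-|\overline\xi-\overline\theta|^2.
\]
The $\xi_i$ are uniformly sub-Gaussian, so Bernstein's inequality gives
\begin{equation}\label{eq:test}
\mathbb P_G(|\widehat{\mathsf v}-\mathsf v|>\tau_n)\le Ce^{-c(\log n)^2}.
\end{equation}
A second-order Taylor expansion in $\theta$ around $\overline\theta$ gives
\begin{equation}\label{eq:taylor}
|p(x)-p_{\delta_{\overline\theta}}(x)|\le C\mathsf v(1+|x|^2)e^{b|x|}.
\end{equation}
Together with the mean value theorem between $\overline\theta$ and $\widehat\theta$, this yields
\begin{equation}\label{eq:par}
\cE''\le C\big(|\overline\xi-\overline\theta|^2+\mathsf v^2\big).
\end{equation}
Also $\cE',\cE''\le C$, since all reciprocals involved lie between $0$ and $1/\pl$.

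If $\mathsf v>2\tau_n$, then by \eqref{eq:test} the first two moments of $\cE''\mathbf 1\{\widehat{\mathsf v}\le\tau_n\}$ are $O(n^{-2})$.

If $\mathsf v\le2\tau_n$, then \eqref{eq:par} gives $n\E_G\cE''\le C(\log n)^2$ and $\E_G(\cE'')^2\le n^{-2+o(1)}$. In this case \eqref{eq:taylor} gives $s_0^2\le H_G-1=e^{|\overline\theta|^2}-1+o(1)$, so $|\overline\theta|\ge c$. It also gives $p(x)\le2e^{\overline\theta\cdot x}$ on $|x|\le2\sqrt{\ell_n}$. By \eqref{eq:growth}, $\cT_G(\ell_n)\ge ce^{c\sqrt{\ell_n}}$, and hence $(\log n)^2=o(\cT_G(\ell_n))$.

In both cases $n\E_G\cE_n\le(1+o(1))\cT_G((1+\epsilon/2)\ell_n)+C$ and $\E_G\cE_n^2\le n^{-2+o(1)}$. The proposition follows from \eqref{eq:growth}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:w}}
\begin{proof}
By Proposition~\ref{prop:est}, $\sum_n\E_G\cE_n^2<\infty$, so $\cE_n\to0$ almost surely. Cauchy--Schwarz gives
\[
|\widehat H_n-H_G|\le(H_G\cE_n)^{1/2},\qquad \Big|\int\widehat q_np_G\,d\gamma-1\Big|\le\cE_n^{1/2}.
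\]
Since $H_G>1$, the maximum in the definition of $w_n$ eventually equals $\widehat H_n-1$. This gives the bound on $w_n-w^*$. By \eqref{eq:gain}, the conditional mean of terminal wealth then differs from $z$ by $(z-x_0)(1-\int\widehat q_np_G\,d\gamma)/(\widehat H_n-1)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:bs}}
\begin{proof}
Here $\mathsf v=0$. By \eqref{eq:hjup}, \eqref{eq:gain} and \eqref{eq:par},
\[
0\le\SRo-SR_n\le\frac C{\SRo}\Big(|\overline\xi-\theta|^2+\mathbf 1\{\widehat{\mathsf v}>\tau_n\}\Big).
\]
Taking expectations and using \eqref{eq:test} proves the first claim. By \eqref{eq:test} and the Borel--Cantelli lemma, the indicator eventually vanishes. The second claim then follows from the law of the iterated logarithm.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $S=\SRo(G)$. By \eqref{eq:hjup}, \eqref{eq:gain} and Proposition~\ref{prop:est} with $\epsilon/2$,
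\[
2nS\,\E_G[S-SR_n]\le\cT_G\big((1+\epsilon/2)\ell_n\big)+4s_0^{-2}n^{-1/2}.
\]
With \eqref{eq:growth}, this proves (a).

For (b), put $p=p_G$ and
\[
m=\lceil(1-\epsilon/2)\ell_n\rceil,\qquad k=\overline m,\qquad B=\{x:|x|^2\le4(1-\epsilon)\ell_n\},\qquad \Theta=\int_B\frac{\omega_m}{p^2}\,dx.
\]
Then $k!=n^{1-\epsilon/2+o(1)}$. On $B$ we have $\omega_m\ge cm^{d/2}$ and $e^{C|x|}\le n^{o(1)}$. Let $\overline\lambda=\sup_Bp^{-2}$, so that $1\le\overline\lambda\le n^{o(1)}$. By \eqref{eq:pb}, $\int_Bp^{-2}dx\ge c\overline\lambda$. Together with a comparison of integrands, this gives
\begin{equation}\label{eq:Theta}
\Theta\ge cm^{d/2}\,\overline\lambda,\qquad
\Theta\ge\Big(\frac{1-\epsilon/2}{1-\epsilon}\Big)^{d/2}\cT_G\big((1-\epsilon)\ell_n\big).
\end{equation}

\emph{Step 1: directions of perturbation.} On the polynomials of degree at most $k$, consider the positive definite forms
\[
I(P)=\int P^2p^{-1}d\gamma,\qquad \Omega(P)=\int_BP^2p^{-3}d\gamma.
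\]
Note that $\Omega\le\overline\lambda I$. Choose a basis $P_1,\dots,P_N$ of the subspace $\{\int P\,d\gamma=0\}$ that is orthonormal for $I$ and orthogonal for $\Omega$. Complete it by $P_0$ to an $I$-orthonormal basis of the whole space, and put $\lambda_j=\Omega(P_j)\le\overline\lambda$. Here $N\le Ck^d=n^{o(1)}$.

For any $P$ of degree at most $k$, Cauchy--Schwarz gives $P(x)^2\le I(P)\sum_{j=0}^NP_j(x)^2$. Take $P=K_m(x,\cdot)$. By \eqref{eq:pb}, $\varphi(x)I(P)\le V_m(x)/p(x)$. Lemma~\ref{lem:kernel}(a) then gives, uniformly on $B$,
\[
\varphi(x)\sum_{j=0}^NP_j(x)^2\ge p(x)\frac{(\varphi(x)K_m(x,x))^2}{V_m(x)}\ge(1-o(1))\,p(x)\,\omega_m(x).
\]
Integrate against $p^{-3}dx$ over $B$. Since $\lambda_0\le\overline\lambda=o(\Theta)$, we get
\begin{equation}\label{eq:trace}
\sum_{j=1}^N\lambda_j\ge(1-o(1))\Theta.
\end{equation}
Moreover, by Cauchy--Schwarz and (H2),
\[
\|P_j\|_2^2\le I(P_j)^{1/2}\Big(\int P_j^2p\,d\gamma\Big)^{1/2}\le C\|P_j\|_4\le C^k\|P_j\|_2,
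\]
so $\|P_j\|_2\le n^{o(1)}$.

\emph{Step 2: realization by drift laws.} Let $U$ be the uniform law on $[-b/\sqrt d,b/\sqrt d]^d$, and let $L_\alpha$ be its orthonormal product Legendre polynomials. By their three-term recurrence, the sum of the absolute coefficients of $L_\alpha$ and its supremum on the cube are at most $C^{|\alpha|}$.

For $1\le j\le N$, define a linear functional on polynomials in $\theta$ by $\Lambda_j(\theta^\alpha)=\sqrt{\alpha!}\int P_jh_\alpha\,d\gamma$. Its values on monomials are bounded by $\sqrt{k!}\,\|P_j\|_2$ and vanish for $|\alpha|>k$. Put
\[
g_j=\sum_{|\alpha|\le10k}\Lambda_j(L_\alpha)L_\alpha,\qquad d\nu_j=g_j\,dU.
\]
On the cube, $|g_j|\le C^k\sqrt{k!}\,\|P_j\|_2\le n^{1/2-\epsilon/4+o(1)}$. Also $\int\theta^\alpha d\nu_j=\Lambda_j(\theta^\alpha)$ for $|\alpha|\le10k$. In particular $\nu_j$ has total mass zero. By (H1), the Hermite expansions of $p_{\nu_j}$ and $P_j$ agree through degree $10k$. Hence \eqref{eq:tail} gives, for large $n$,
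\begin{equation}\label{eq:approx}
\|p_{\nu_j}-P_j\|_4\le n^{o(1)}\sqrt{k!/(10k)!}\le n^{-2}.
\end{equation}

Let $\eta=n^{-\epsilon/8}$. For $\vartheta\in[-\tau_n,\tau_n]^N$ define
\[
G_\vartheta=(1-\eta)G+\eta U+\sum_{j=1}^N\vartheta_j\nu_j.
\]
For large $n$ we have $|\sum_j\vartheta_jg_j|\le n^{-\epsilon/4+o(1)}\le\eta$. Thus $G_\vartheta$ is a probability measure with $G_\vartheta\ge(1-\eta)G$. Since $\eta\le e^{-\ell_n}$, it belongs to $\mathcal N_n(G)$. Write $p_\vartheta=p_{G_\vartheta}$ and $q_\vartheta=1/p_\vartheta$. Then
\begin{equation}\label{eq:close}
p_\vartheta\ge(1-\eta)p,\qquad |p_\vartheta(x)-p(x)|\le\eta e^{b|x|},\qquad \SRo(G_\vartheta)=(1+o(1))S.
\end{equation}
By \eqref{eq:approx} and \eqref{eq:close}, the Fisher information of one episode for $\vartheta_j$ satisfies
\begin{equation}\label{eq:fisher}
\int p_{\nu_j}^2\,p_\vartheta^{-1}d\gamma\le(1-\eta)^{-1}(1+Cn^{-2})^2=1+o(1).
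\end{equation}

\emph{Step 3: reduction of an arbitrary rule.} Let $\mathcal H=L^2(B,p\,d\gamma)$. The functions $f_j=\lambda_j^{-1/2}P_j/p^2$, $1\le j\le N$, are orthonormal in $\mathcal H$. We have $\partial_{\vartheta_j}q_\vartheta=-p_{\nu_j}/p_\vartheta^2$, so \eqref{eq:approx} and \eqref{eq:close} give
\begin{equation}\label{eq:deriv}
\big\|\partial_{\vartheta_j}q_\vartheta+\sqrt{\lambda_j}f_j\big\|_{\mathcal H}\le n^{-\epsilon/8+o(1)}.
\end{equation}

Fix a learning rule. For each history, let $\psi(x)=\E^\Q[\Psi_n\mid\xi=x]$. This is an integral over the Brownian bridge and the private randomness of the new episode, so it is jointly measurable in $x$ and the history. By \eqref{eq:p}, it is also the conditional expectation under every $\mathbb P_{G_\vartheta}$.

Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of $1$ and $\psi$, omitting $\psi$ if it is not in $\mathcal H$. This projection has rank at most two. It depends on the history but not on $\vartheta$. Put
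\[
r_j=\langle q_\vartheta-\Pi q_\vartheta,f_j\rangle_{\mathcal H}.
\]
By \eqref{eq:hjlow}, conditional Jensen, \eqref{eq:close} and Bessel's inequality,
\begin{equation}\label{eq:reduce}
\SRo(G_\vartheta)-SR_{G_\vartheta}(\Psi_n)\ge\frac{1-o(1)}{2S}\|q_\vartheta-\Pi q_\vartheta\|_{\mathcal H}^2\ge\frac{1-o(1)}{2S}\sum_{j=1}^Nr_j^2.
\end{equation}

\emph{Step 4: integration by parts.} Let the $\vartheta_j$ be independent with density $\varpi(t)=\tau_n^{-1}\cos^2(\pi t/(2\tau_n))$ on $[-\tau_n,\tau_n]$. This density has Fisher information $\pi^2/\tau_n^2=o(n)$. Let $\overline\E$ denote expectation over $\vartheta$ and the history. Their joint density with respect to $d\vartheta\otimes\Q^{\otimes n}$ is
\[
\prod_{j=1}^N\varpi(\vartheta_j)\prod_{i=1}^np_\vartheta(\xi_i).
\]
Let $s_j$ be its logarithmic derivative in $\vartheta_j$. Given $\vartheta$, the episode scores are independent, and they are centered because $\int p_{\nu_j}d\gamma=0$. Thus \eqref{eq:fisher} gives $\overline\E s_j^2\le(1+o(1))n$.

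The function $r_j$ is bounded and has a bounded continuous derivative in $\vartheta_j$. The joint density vanishes at $\vartheta_j=\pm\tau_n$. Integration by parts and \eqref{eq:deriv} therefore give
\[
\overline\E[r_js_j]=-\overline\E[\partial_{\vartheta_j}r_j]=\sqrt{\lambda_j}\,(1-\pi_j)+O(n^{-\epsilon/9}),
\qquad \pi_j:=\overline\E\|\Pi f_j\|_{\mathcal H}^2.
\]
Since $\Pi$ has rank at most two, $\sum_j\pi_j\le2$. Apply Cauchy--Schwarz and sum over $j$, recalling that $N,\overline\lambda\le n^{o(1)}$. We obtain
\begin{align*}
n\sum_{j=1}^N\overline\E r_j^2&\ge(1-o(1))\sum_{j=1}^N\lambda_j(1-\pi_j)^2-o(1)\\
&\ge(1-o(1))\Big(\sum_{j=1}^N\lambda_j-4\overline\lambda\Big)-o(1)\ \ge\ (1-o(1))\Theta,
\end{align*}
where the last step uses \eqref{eq:trace} and the first part of \eqref{eq:Theta}.

By \eqref{eq:reduce}, the expected loss averaged over $\vartheta$ is at least $(1-o(1))\Theta/(2nS)$. The supremum over $\mathcal N_n(G)$ is at least this average. The fixed factor greater than one in the second part of \eqref{eq:Theta} absorbs $1-o(1)$, which proves (b).
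\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}
\begin{proof}
For $G'\in\mathcal N_n(G)$ we have $|p_{G'}(x)-p_G(x)|\le e^{-\ell_n+b|x|}$. Hence $\SRo(G')\to\SRo(G)$, and $p_{G'}/p_G\to1$ uniformly on $|x|\le3\sqrt{\ell_n}$. Both limits are uniform in $G'$. By Theorem~\ref{thm:main} and \eqref{eq:growth}, for each $\epsilon\in(0,1)$ and large $n$,
\[
\cT_G\big((1-\epsilon)\ell_n\big)\le2n\,\SRo(G)\,\mathcal R_n(G)\le\cT_G\big((1+\epsilon)\ell_n\big),
\]
and Algorithm~\ref{alg} achieves the upper bound. It remains to evaluate $\cT_G(m)$ as $m\to\infty$ and let $\epsilon\downarrow0$.

(i) The function $\mathbf e\mapsto\int(\theta\cdot\mathbf e)_+dG$ is continuous and positive on the unit sphere. So there is $c>0$ with $G(\theta\cdot\mathbf e\ge c)\ge c$ for all unit vectors $\mathbf e$. It follows that $p_G^{-2}\le Ce^{-c|x|}$. Dominated convergence gives $\cT_G(m)\sim\kappa_dm^{d/2}\int p_G^{-2}dx$.

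(ii) Since $G\ne\delta_0$, $p_G$ grows exponentially as $x\to+\infty$, and the positive half-line contributes $O(\sqrt m)$. The Abelian theorem for Laplace transforms \citep[Section XIII.5]{feller} gives $p_G(-y)\sim A\Gamma(\beta+1)y^{-\beta}$ as $y\to\infty$. The claim follows from $\kappa_1=1/\pi$ and
\[
\int_0^{2\sqrt m}y^{2\beta}\sqrt{m-y^2/4}\,dy=4^\beta\,\mathrm B(\beta+\tfrac12,\tfrac32)\,m^{\beta+1}.
\]

(iii) The point of $\mathcal C_G$ nearest to zero is a finite convex combination of points in the support of $G$. Given $\delta>0$, replace each of these points by $G$ conditioned on the $\delta$-ball around it. This gives a probability measure $G^\delta\le C_\delta G$ whose mean has norm at most $a+\delta$. Jensen's inequality yields $p_G(x)\ge c_\delta e^{-(a+\delta)|x|}$. Therefore $\cT_G(m)\le C_\delta m^de^{4(a+\delta)\sqrt m}$.

Conversely, if $a>0$, there is a unit vector $\mathbf e$ with $\theta\cdot\mathbf e\ge a$ on $\mathcal C_G$. Then $p_G(-t\mathbf e)\le e^{-at}$ for $t\ge0$, and \eqref{eq:growth} gives $\cT_G(m)\ge ce^{4a\sqrt m}$. For $a=0$ the same bound follows from $\cT_G(m)\ge cm^{d/2}$.

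(iv) By \eqref{eq:pb}, $\cT_G(m)\le Cm^de^{4b\sqrt m}$ uniformly over $\cP$, so Theorem~\ref{thm:main}(a) gives the upper bound. For the lower bound, apply (iii) to $\delta_\theta$ with $|\theta|=b$. Its neighborhoods $\mathcal N_n(\delta_\theta)$ lie in $\cP(s_0)$ for large $n$.
\end{proof}

\end{document}
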